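# A Decidable Class of Conjectures about Logic Programs with Arbitrarily Many Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a decision procedure for a class of conjectures about finite propositional logic programs under the answer set semantics, with no bound on the number of rules. The class is defined by a restriction on quantifiers over atoms, rules, sets of atoms and level mappings. It contains Fages' theorem, the theorem on shifting head-cycle-free programs, the splitting theorem, and the lemma behind loop formulas. We prove that a false conjecture in the class has a counterexample of computably bounded size, and that deciding these conjectures is NEXPTIME-complete. We also show how to compute the weakest ∃∀ conditions on individual rules that guarantee a conclusion of this kind, once the vocabulary and the number of existential quantifiers are fixed. Decidability is lost if we allow the strong equivalence of programs with unbounded rule length as a hypothesis, or the existence of an answer set as a conclusion.

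## 1. Introduction

In this paper we ask how much of the theory of answer set programming can be verified and discovered by a computer. We show that this is possible for a class of statements that includes several of the basic theorems of the field.

Building on Lin (2004), Lin and Chen (2007) discovered theorems about strong equivalence by experimenting with small languages. Their method depends on a general theorem. If a condition of the form $\exists\vec x\forall\vec y$ on a fixed number of rules fails to guarantee strong equivalence, then it already fails over a bounded number of atoms. They formulated their conjectures and proved the converses by hand, and proposed automating both tasks. Zhang, Zhang, Feng, and Wang (2020) later gave a fully automatic method, again for a fixed number of rules.

The best known theorems about logic programs are of a different kind. Those of Fages (1994), Ben-Eliyahu and Dechter (1994), Lifschitz and Turner (1994), and Lin and Zhao (2004) concern any number of rules. Several have been checked in a proof assistant (Higuera Ruiz, 2026), but this takes a separate proof for each theorem. The two ways in which Lin and Chen shrink a counterexample both fail here. Deleting atoms can destroy the hypothesis that every true atom has a supporting rule, and identifying atoms can destroy the hypothesis that the program is tight.

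We define a class of *admissible conjectures* about finite propositional disjunctive programs. Their hypotheses and conclusions may combine statements such as "$Y$ is an answer set of $P$", "$Y$ is supported", "$P$ is tight", "$P$ is head-cycle-free" and "$U$ is a loop". Ordinary, uniform and strong equivalence may occur as conclusions. Strong equivalence may also occur as a hypothesis if the length of the rules is bounded. Our main results are the following.

1. Every admissible conjecture can be verified on languages of a size computable from it (Theorem 2).
2. Deciding admissible conjectures is NEXPTIME-complete (Theorem 3).
3. Fix an admissible conclusion, a vocabulary and a number $k$. Among the conditions on individual rules with prefix $\exists^k\forall^*$ that guarantee the conclusion, there are finitely many weakest ones, and they can be computed (Theorem 5).
4. Decidability is lost if strong equivalence is allowed as a hypothesis with no bound on rule length, or if consistency is allowed as a conclusion (Theorem 6).

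Section 2 recalls the notions that we need, and Section 3 defines admissible conjectures. Section 4 proves the theorems on verification and compares them with earlier work in logic. Section 5 treats discovery, Section 6 gives the undecidability results, and Section 7 concludes.

## 2. Answer Set Programming

A *language* $L$ is a finite nonempty set of atoms. A *rule* $r$ has the form
$$Hd_r\leftarrow Ps_r,\ not\ Ng_r,$$
where $Hd_r,Ps_r,Ng_r\subseteq L$ and the head is read as a disjunction. We write $At_r$ for the union of the three sets, and call $|At_r|$ the *length* of $r$. A *program* is a set of rules. It is *normal* if no head has more than one atom.

Let $sat(r,X,Y)$ stand for
$$Ng_r\cap Y\neq\emptyset\ \vee\ Ps_r\not\subseteq X\ \vee\ Hd_r\cap X\neq\emptyset .$$
This says that $X$ satisfies the reduct of $r$ by $Y$. A set $Y$ is a *model* of $P$ if $sat(r,Y,Y)$ for all $r\in P$. A pair $(X,Y)$ is an *SE-model* of $P$ if $X\subseteq Y$, $Y$ is a model, and $sat(r,X,Y)$ for all $r\in P$. A model $Y$ is an *answer set* (Gelfond & Lifschitz, 1991) if there is no SE-model $(X,Y)$ with $X\neq Y$.

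Two programs are *equivalent* if their answer sets coincide. They are *uniformly equivalent* if they stay equivalent when the same facts are added to both, and *strongly equivalent*, written $P\simeq_{se}Q$, if they stay equivalent when the same rules are added to both.

**Theorem 1** *(Lifschitz, Pearce, & Valverde, 2001; Turner, 2003) $P\simeq_{se}Q$ iff $P$ and $Q$ have the same SE-models.*

A set $Y$ is *supported* if for each $a\in Y$ there is a rule $r\in P$ with $Hd_r\cap Y=\{a\}$, $Ps_r\subseteq Y$ and $Ng_r\cap Y=\emptyset$. Answer sets are supported. A set $U\subseteq Y$ is *unfounded* for $Y$ if $sat(r,Y\setminus U,Y)$ holds for each $r\in P$ whose head meets $U$.

The *positive dependency graph* has an edge from each head atom of a rule to each of its positive body atoms. A *loop* is a nonempty set of atoms that induces a strongly connected subgraph. Singletons count as loops.

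A *level mapping* is a function $\lambda:L\to\mathbb Q$. Below, $h,p,q$ range over $Hd_r,Ps_r,Ng_r$ respectively, and $r$ ranges over $P$. The program $P$ is

- *tight* if some $\lambda$ always has $\lambda(p)<\lambda(h)$;
- *stratified* if some $\lambda$ always has $\lambda(p)\le\lambda(h)$ and $\lambda(q)<\lambda(h)$;
- *head-cycle-free* if some $\lambda$ always has $\lambda(p)\le\lambda(h)$ and is injective on each head.

These agree with the usual definitions by dependency graphs, as one sees by sorting the strongly connected components topologically.

The *shift* $sh(P)$ replaces each rule $r$ that has a nonempty head by the rules $h\leftarrow Ps_r, not\,(Ng_r\cup(Hd_r\setminus\{h\}))$ for $h\in Hd_r$.

## 3. The Problem

We specify a conjecture by describing its counterexamples. We use variables for atoms ($a,c,x,y,z$), sets of atoms ($U,X,Y$), level mappings ($\lambda,\mu$), rules ($r$) and programs ($P,Q$). The atomic formulas are
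$$x=y,\quad x\in X,\quad x\in Hd_r,\quad x\in Ps_r,\quad x\in Ng_r,\quad \lambda(x)<\mu(y).$$
Some program variables may be declared *short*. These range over programs whose rules have length at most $\ell$, where $\ell$ is given in unary with the conjecture. If there are none, we put $\ell=0$. The number of rules is never bounded.

**Definition 1** *A* test *is a formula $(\forall y_1\in At_{r_1})\cdots(\forall y_j\in At_{r_j})\,\varphi$, where $j\ge0$ and $\varphi$ is quantifier-free. An* existential formula *is built from tests using $\wedge$, $\vee$, $\exists x$ and $(\exists r\in P)$.*

The negation of a test is equivalent to an existential formula without rule quantifiers. Hence so is every Boolean combination of tests, and in particular $sat(r,X,Y)$ and its negation.

**Definition 2** *A* filter *is a formula $(\forall r\in P)\,\theta$, where $\theta$ is an existential formula with no rule quantifiers and no rule variable other than $r$. A* demand *is a formula without free rule variables that has one of the forms*
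$$\forall a\,\forall\vec U\,\forall\vec\mu\ \psi,\qquad (\forall r\in P)\,\forall\vec U\,\forall\vec\mu\ \psi\quad(P\text{ short}),$$
*where $\psi$ is an existential formula. A* description *is built from filters and demands using $\wedge$, $\vee$, and existential quantifiers over atoms, sets, level mappings and programs.*

The prefix of a demand may contain any number of sets and level mappings, but only one atom or one rule. Its quantifiers may be vacuous.

**Definition 3** *An* admissible conjecture *is given by a description $D$. A* counterexample *is a language together with values of the free variables that satisfy $D$. The conjecture is* true *if there is no counterexample.*

Thus "if $H$ then $C$" is admissible once $H$ and $\neg C$ are written as descriptions. Call a statement *two-sided* if both it and its negation can be so written. Boolean combinations of two-sided statements are two-sided.

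**Proposition 1** *Let $P,Q$ be unions of program variables, and let $U,X,Y,Z$ be Boolean combinations of set variables.*

*(a) The following statements are two-sided:*

- *$X\subseteq Y$; $Y$ is a model of $P$; $(X,Y)$ is an SE-model of $P$; $Y$ is supported;*
- *$P$ is normal, tight, stratified, or head-cycle-free;*
- *$Y$ is an answer set of $P$, of $sh(P)$, or of $P$ with the facts $Z$ added;*
- *$U$ is a loop; $U$ is unfounded for $Y$; $U$ is a minimal nonempty unfounded set for $Y$.*

*(b) The failure of ordinary, uniform or strong equivalence between $P$ and $Q$ can be written as a description.*

*(c) If $P$ and $Q$ are short, then $P\simeq_{se}Q$ is two-sided.*

**Proof:** A quantifier over a union of programs splits into a conjunction or disjunction, so we may treat $P$ and $Q$ as variables. Inclusion is a demand, and its negation is $\exists c\,(c\in X\wedge c\notin Y)$. In what follows, $\beta$ is a Boolean combination of tests.

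The formula $\exists\lambda\,(\forall r\in P)\,\beta$ is a description, and its negation $\forall\lambda\,(\exists r\in P)\,\neg\beta$ is a demand. This handles models, SE-models, unfounded sets and the four classes of programs. Supportedness is a demand of the form $\forall a\,(a\notin Y\vee(\exists r\in P)\,\beta)$, and its negation is the description $\exists a\,(a\in Y\wedge(\forall r\in P)\,\neg\beta)$.

A model $Y$ is an answer set iff
$$\forall a\forall X\,[\,a\notin Y\ \vee\ a\in X\ \vee\ \exists x(x\in X\wedge x\notin Y)\ \vee\ (\exists r\in P)\,\neg sat(r,X,Y)\,].$$
It is not one iff $\exists X\,(X\subsetneq Y\wedge(\forall r\in P)\,sat(r,X,Y))$. Adding the facts $Z$ amounts to requiring $Z\subseteq Y$ and considering only $X\supseteq Z$. For $sh(P)$, replace $sat(r,X,Y)$ throughout by $sat(r,X,Y)\vee|Hd_r\cap Y|\ge2$. When $X\subseteq Y$, this holds iff $sat$ holds for all rules of $sh(\{r\})$.

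Next, consider the statement that $U$ is nonempty and that for each nonempty $V\subsetneq U$ some $r\in P$ satisfies $\beta(r,V)$. It can be written as
$$\exists c\,\big(c\in U\wedge\forall a\forall V\,[\,a\notin U\vee(a\in V\equiv c\in V)\vee(\exists r\in P)\,\beta(r,U\cap V)\,]\big).$$
Its negation is $U=\emptyset\vee\exists V(\emptyset\ne V\subsetneq U\wedge(\forall r\in P)\neg\beta(r,V))$. To express that $U$ is a loop, let $\beta$ say that $Hd_r$ meets $V$ and $Ps_r$ meets $U\setminus V$. To express the minimality of an unfounded set, let $\beta$ say that $Hd_r$ meets $V$ and $\neg sat(r,Y\setminus V,Y)$. This proves (a).

Part (b) follows from (a) and Theorem 1 by existential quantification. For (c), let $se(r)$ be $sat(r,X,Y)\wedge sat(r,Y,Y)$. Every SE-model of $P$ is one of $Q$ iff
$$(\forall r\in Q)\forall X\forall Y\,[\,\exists x(x\in X\wedge x\notin Y)\vee(\exists r'\in P)\,\neg se(r')\vee se(r)\,].$$
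This is a demand when $Q$ is short. □

For example, the following statements are admissible, with no bound on the length of rules.

1. Every supported model of a tight normal program is an answer set (Fages, 1994).
2. A head-cycle-free program $P$ is equivalent to $sh(P)$ (Ben-Eliyahu & Dechter, 1994).
3. Suppose all atoms of $P$, and no head atoms of $Q$, lie in $Z$. Then $Y$ is an answer set of $P\cup Q$ iff $Y\cap Z$ is an answer set of $P$ and $Y$ is an answer set of $Q$ with the facts $Y\cap Z$ added (Lifschitz & Turner, 1994).
4. Every minimal nonempty unfounded set is a loop.

A model that is not an answer set has a nonempty unfounded subset. So the last statement immediately gives the harder direction of the loop formula theorem (Lin & Zhao, 2004).

The statements covered by Theorem 3 of Lin and Chen (2007) are admissible too. Their counterexamples consist of a fixed number of rules that satisfy a condition $\exists\vec x\forall\vec y\,\varphi$, together with an SE-model of only one of two given sets of these rules. We may discard all atoms other than $\vec x$ and those of the rules, after which $\forall\vec y\,\varphi$ is a conjunction of tests.

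## 4. Some General Theorems

We first bound the length of rules and encode a counterexample as a finite set of points with rational coordinates. We then use Ramsey's theorem to determine which sets of points meet the demands made by a single point. Those points make demands of their own, and a game decides whether finitely many points can meet them all.

### 4.1 From Programs to Points

Call a description *basic* if it is a conjunction of filters and demands, its bound variables are distinct, and it has a free atom variable. Given any description, we can rename variables apart, drop the outer existential quantifiers, distribute $\wedge$ over $\vee$, and add a conjunct $c=c$. This gives at most exponentially many basic descriptions of linear size. The original is satisfiable in a language $L$ iff one of them is.

For $L'\subseteq L$, let $r|L'$ be the rule obtained by deleting from $r$ all atoms outside $L'$. The following observation is the idea of Lemma 1 of Lin and Chen (2007):

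$(*)$ A true test remains true when its rules are restricted to a set $L'$ that contains the values of its free atom variables.

Indeed, the bound variables then range over fewer atoms, and atomic formulas about atoms of $L'$ keep their values.

**Lemma 1** *Let $D$ be basic, and let $n$ be the number of its atom and rule variables, not counting those bound inside tests. If $D$ is satisfiable in $L$, then it is satisfiable in $L$ by programs whose rules have length at most $w=n(n+\ell+1)$.*

**Proof:** An existential formula is true iff one can choose a side of each disjunction, and witnesses for the quantifiers encountered, so that all tests reached are true.

Take a satisfying assignment. Replace each program $P$ that is not short by the set $P^*$ of all rules of length at most $w$ that pass all filters on $P$. Leave everything else unchanged. The filters still hold.

Consider a demand, and fix values for its universal prefix. Choose witnesses for its existential formula under the old assignment. For each chosen rule from a program that is not short, also choose witnesses showing that it passes the filters on that program. Let $L'$ consist of the values of the free atom variables, the universally quantified atom if there is one, all chosen atoms, and the atoms of all rules involved that come from short programs. Then $|L'|\le n+n(n+\ell)=w$.

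Restriction to $L'$ does not change the rules from short programs. By $(*)$, it sends every other chosen rule into the corresponding $P^*$, and keeps the chosen tests true. So the demand holds under the new assignment. □

Fix a finite set $\Gamma$ of *colors* and a dimension $d\ge1$. A *point* consists of a color and $d$ coordinates in $\mathbb Q\cap(0,1)$.

**Definition 4** *A* point condition *is a formula*
$$\chi(\vec c,a)\ =\ \forall\vec U\,\forall\vec\mu\,\exists\vec z\ \varphi ,$$
*where $\vec c=c_1,\dots,c_e$ with $e\geq1$, $a$, and $\vec z$ are point variables. The formula $\varphi$ is a Boolean combination of atomic formulas "$p$ has color $\gamma$", $p=q$, $p\in U$ and $\tau<\tau'$. Here $p,q$ are point variables, and each term $\tau,\tau'$ is a coordinate of a point variable or has the form $\mu(p)$.*

*The condition is evaluated in a finite set $B$ of points containing $\vec c$ and $a$. Then $\vec U$ ranges over subsets of $B$, $\vec\mu$ over functions $B\to\mathbb Q$, and $\vec z$ over $B$. A* solution *is a finite set $B$, with $\vec c$ in $B$, such that $\chi(\vec c,a)$ holds in $B$ for every $a\in B$.*

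Point conditions are *monotone*: if $\chi(\vec c,a)$ holds in $B$, then it holds in every finite superset of $B$. They are also invariant under order-preserving changes of coordinates, because an increasing bijection between finite sets of rationals extends to an automorphism of $(\mathbb Q,<)$.

**Lemma 2** *From a basic description $D$ of size $s$ one can compute, in time $2^{s^{O(1)}}$, a point condition $\chi$ with the following properties. The numbers $d$ and $\log|\Gamma|$ and the number of variables are polynomial in $s$. If $D$ is satisfiable, then $\chi$ has a solution. If $\chi$ has a solution $B$, then $D$ is satisfiable over at most $|B|$ atoms.*

**Proof:** By Lemma 1, we consider only rules of length at most $w$. Add to the free variables an unused level mapping $\lambda_0$. In a satisfying assignment, we may assume that $\lambda_0$ is injective and, after an affine change, that all levels lie in $(0,1)$. The *code* of an atom lists its memberships in the free set variables and its values under the free level mappings. Distinct atoms have distinct codes.

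A point will consist of a tag and a sequence of $w$ codes. The tag and the memberships form its color, and the levels form its coordinates. An atom is represented by an *atom point*, which has a special tag and $w$ copies of the code of the atom. A rule $r\in P$ is represented by the codes of atoms $u_1,\dots,u_w$, possibly with repetitions, and a tag $(P,I_1,I_2,I_3)$ such that
$$Hd_r=\{u_i:i\in I_1\},\quad Ps_r=\{u_i:i\in I_2\},\quad Ng_r=\{u_i:i\in I_3\}.$$
For short $P$ we allow only tags with $|I_1\cup I_2\cup I_3|\le\ell$. The free atom variables of $D$ become $\vec c$.

Conversely, a finite set of points containing $\vec c$ represents an assignment, over the language of its atom points, provided that

1. the points $\vec c$ are atom points;
2. the codes within each atom point are equal;
3. each code in each point is the code of some atom point in the set.

Each of these conditions has the form $\forall a\exists\vec z\,\varphi$.

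Now translate the filters and demands. Quantifiers over atoms and rules become quantifiers over points with the appropriate tags. For each rule variable, we also quantify existentially over the $w$ atom points that carry its codes. These exist and are unique. Membership in $Hd_r$, $Ps_r$ or $Ng_r$ then becomes quantifier-free, and a test with $j$ quantifiers becomes a conjunction of $w^j$ formulas. The variables $\vec U,\vec\mu$ are consulted only at atom points.

Every conjunct now has the form $\forall a\forall\vec U\forall\vec\mu\exists\vec z\,\varphi$. We merge the conjuncts by sharing their universal variables and keeping their existential variables apart. The size bounds follow because $w$ is polynomial in $s$. □

### 4.2 Meeting the Demands of One Point

Fix a point condition $\chi$. The *type* of a tuple of points records their colors and the outcomes of all comparisons between their coordinates. A *position* is a type of a tuple $(\vec c,a)$. A *move* is a type of a tuple $(\vec c,a,b)$. It leads from the position of $(\vec c,a)$ to that of $(\vec c,b)$. There are finitely many positions and moves.

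Given $(\vec c,a)$, the *frame* $F(a)$ consists of $0$, $1$, and the coordinates of $\vec c$ and $a$. Its *gaps* are the open intervals between neighboring elements. A *$k$-grid* consists of $F(a)$ and exactly $k$ rationals from each gap.

Let $S$ be a set of moves from the position of $(\vec c,a)$. Choose a $k$-grid, and let $B(S,k)$ be the set of all points $b$ with coordinates in the grid such that the type of $(\vec c,a,b)$ is in $S$. Up to an order-preserving change of coordinates, this set depends only on $S$ and $k$.

**Definition 5** *The set $S$ is* proper *if it contains the types of $(\vec c,a,a)$ and of all $(\vec c,a,c_i)$. It is* good *if it is proper and $\chi(\vec c,a)$ holds in $B(S,k)$ for some $k$.*

By monotonicity, a good set remains good when further moves from the same position are added.

A *refutation* on $B(S,k)$ is a choice of $\vec U,\vec\mu$ that makes $\varphi$ false for all $\vec z$. It is *uniform* if the truth value of every atomic formula about two points $p,q$ depends only on the type of $(\vec c,a,p,q)$. This refers to all atomic formulas of Definition 4, whether or not they occur in $\varphi$. Put $m=\max(3,|\vec z|)$ and $k_0=md$.

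We use the product Ramsey theorem (Graham, Rothschild, & Spencer, 1990): from $g,j,k,h$ one can compute a number $K$ with the following property. Let $G_1,\dots,G_g$ be sets of size at least $K$, and divide the tuples $(T_1,\dots,T_g)$ of $j$-element subsets $T_i\subseteq G_i$ into $h$ classes. Then there are $k$-element subsets $G_i'\subseteq G_i$ such that all tuples with $T_i\subseteq G_i'$ lie in one class.

**Lemma 3** *One can compute from $\chi$ a number $K$ such that, for every proper $S$, the following are equivalent:*

*(a) $S$ is not good.*

*(b) $B(S,K)$ has a refutation.*

*(c) $B(S,k_0)$ has a uniform refutation.*

**Proof:** That (a) implies (b) is immediate for any $K$.

Assume (b). Consider the $2d$-grids contained in the $K$-grid. The increasing bijection between two of them induces a bijection between their sets $B(S,2d)$. Put them in the same class if this bijection preserves the values of all atomic formulas under the refutation. The numbers of gaps and of classes have bounds computable from $\chi$. So for a computable $K$, there is a $(k_0+2d)$-grid $G$ all of whose $2d$-subgrids are in one class.

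Let $G_0$ be the $k_0$-grid formed by the lowest $k_0$ values of $G$ in each gap. Suppose $p,q,p',q'$ are points of $B(S,k_0)$ over $G_0$, and $(\vec c,a,p,q)$ has the same type as $(\vec c,a,p',q')$. In each gap, the two pairs use the same number $j\le2d$ of values. Extend both sets of values by the highest $2d-j$ values of $G$ in that gap. This gives two $2d$-grids whose increasing bijection sends $p$ to $p'$ and $q$ to $q'$. Hence the two pairs satisfy the same atomic formulas. The restriction of the refutation to $G_0$ is therefore uniform, which gives (c).

Assume (c), and let $k$ be arbitrary. Any tuple $\vec p$ of at most $m$ points of $B(S,k)$ uses at most $k_0$ values in each gap. So it has a *copy* in $B(S,k_0)$, that is, a tuple $\vec p\,'$ such that $(\vec c,a,\vec p)$ and $(\vec c,a,\vec p\,')$ have the same type. Give each atomic formula about two points of $B(S,k)$ the value that it has on a copy. By uniformity, this is well defined. On any $m$ points together with $\vec c$ and $a$, these values agree with those on a single copy.

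Since $m\ge3$, the resulting relation $<$ on terms is the strict part of a total preorder. On coordinates, it agrees with the order of $\mathbb Q$. As $\mathbb Q$ is dense and has no endpoints, we can choose rational values for the terms $\mu(p)$ that realize this preorder. We have now defined $\vec U$ and $\vec\mu$ on $B(S,k)$. The formula $\varphi$ is false for each $\vec z$, because it is false for a copy of $\vec z$. Thus $\chi(\vec c,a)$ fails in every $B(S,k)$, which gives (a). □

### 4.3 Meeting All Demands with Finitely Many Points

It is not enough that every position reached has a good set. Consider the demand that for every atom there is one with a higher level. It can always be met by adding an atom, but it has no finite solution. What goes wrong is that the interval between the current level and $1$ shrinks forever. We show that shrinking intervals are the only further obstacle.

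An *interval* of $(\vec c,a)$ is a set $[u,v]$ with $u<v$ in $F(a)$. We name it by the places of $u$ and $v$ in the frame, so that we can speak of the intervals of a position. There are at most $t=((e+1)d+2)^2$ such names. For an interval $I$ of the source of a move and an interval $J$ of its target, the move determines whether $J\subseteq I$ and whether $J=I$.

**Definition 6** *The game of $\chi$ is played by Builder and Spoiler. Builder first chooses a position in which $a=c_1$. In each round, Builder chooses a good set of moves from the current position, Spoiler chooses a move in that set, and play continues from its target. Builder loses if she has no good set.*

*A* thread *of a play is a sequence $I_0\supseteq I_1\supseteq\cdots$ of intervals, one for each successive position. Builder wins an infinite play if no thread has infinitely many strict inclusions.*

**Lemma 4** *If $\chi$ has a solution, then Builder has a winning strategy.*

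**Proof:** Let $B$, with $\vec c$, be a solution. Builder keeps a point $a\in B$ such that $(\vec c,a)$ has the current position, starting with $a=c_1$. She plays the set $S$ of types of all $(\vec c,a,b)$ with $b\in B$. This set is proper. It is good, because $B\subseteq B(S,k)$ for a grid containing all coordinates that occur in $B$. When Spoiler picks a move, she continues with a point $b\in B$ that realizes it. Every thread is then a descending sequence of actual intervals with endpoints in a fixed finite set. □

Before proving the converse, we turn the game into a parity game. A nondeterministic Büchi automaton with $2t$ states can read the moves of a play, guess a thread, and accept if the thread shrinks infinitely often. Such an automaton has an equivalent deterministic parity automaton with $2^{O(t\log t)}$ states and $O(t)$ priorities (Piterman, 2007). A *state* of the game is a position paired with a state of this automaton. Let $M$ be the number of states.

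On states, the game is a finite parity game. The winner of such a game has a winning strategy that depends only on the current state (Emerson & Jutla, 1991).

**Lemma 5** *Let $\kappa=2(K+1)$ and $N=t\,\kappa^{Mt+1}$. If Builder has a winning strategy, then $\chi$ has a solution with at most $|\Gamma|N^d$ points.*

**Proof:** Fix a strategy $\sigma\mapsto S_\sigma$ that wins from an initial state $\sigma_0$. Let $\Sigma$ be the set of states reachable under it. For $\sigma\in\Sigma$ and an interval $I$ of $\sigma$, consider all finite plays from $\sigma$ that follow the strategy, and all their threads that start with $I$. Let $\rho(\sigma,I)$ be the supremum of the numbers of strict inclusions in these threads.

We claim that $\rho(\sigma,I)\le Mt$. Otherwise, along some thread, the same pair $(\sigma',J)$ occurs twice with a strict inclusion in between. Spoiler can lead the play from $\sigma_0$ to $\sigma'$ and then repeat that segment forever. Consider the thread that stays at $[0,1]$ before $\sigma'$ is reached, takes $J$ there, and then follows the repeated segment. It shrinks infinitely often, contradicting the choice of strategy.

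Suppose a move in $S_\sigma$ leads to $\sigma'$, and let $I,J$ be intervals of $\sigma,\sigma'$ respectively. By the definition of $\rho$,
$$\rho(\sigma',J)\le\rho(\sigma,I)\ \text{ if }J=I,\qquad \rho(\sigma',J)\le\rho(\sigma,I)-1\ \text{ if }J\subsetneq I.\tag{1}$$

From now on, all coordinates will be multiples of $1/N$, and we measure the length $|I|$ of an interval in units of $1/N$. Choose $\vec c$ so that $(\vec c,c_1)$ has the position of $\sigma_0$ and every gap has length at least $\kappa^{Mt+1}$. This is possible because there are at most $t$ gaps.

Call $(\sigma,a)$ *roomy* if $\sigma\in\Sigma$, the tuple $(\vec c,a)$ has the position of $\sigma$, and
$$|I|\ge\kappa^{\rho(\sigma,I)+1}\quad\text{for every interval $I$ of }(\vec c,a).\tag{2}$$
The pair $(\sigma_0,c_1)$ is roomy. Let $B$ be the set of all points that occur in roomy pairs. Then $|B|\le|\Gamma|N^d$. We show that $B$ is a solution.

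Let $(\sigma,a)$ be roomy. Each gap of $F(a)$ has some length $g\ge\kappa$. We can therefore choose $K$ multiples of $1/N$ that cut it into $K+1$ pieces, each of length at least $\lfloor g/(K+1)\rfloor\ge g/\kappa$. Form $B(S_\sigma,K)$ over the resulting grid. Let $b$ be a point of this set, and let $\sigma'$ be the state to which the type of $(\vec c,a,b)$ leads.

We check that $(\sigma',b)$ is roomy. Let $J$ be an interval of $(\vec c,b)$, and let $I$ be the smallest interval of $(\vec c,a)$ that contains $J$. If $J=I$, the required bound follows directly from (1) and (2). Suppose $J\subsetneq I$. The endpoints of $J$ lie in the grid, so by the minimality of $I$, the interval $J$ contains at least one piece of every gap within $I$. Therefore
$$|J|\ \ge\ |I|/\kappa\ \ge\ \kappa^{\rho(\sigma,I)}\ \ge\ \kappa^{\rho(\sigma',J)+1}.$$

Thus $B(S_\sigma,K)\subseteq B$. Since $S_\sigma$ is proper, $B$ contains $\vec c$. Since $S_\sigma$ is good, Lemma 3 shows that $\chi(\vec c,a)$ holds in $B(S_\sigma,K)$. By monotonicity, it holds in $B$. □

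### 4.4 Verifying Conjectures

**Theorem 2 (Finite verification)** *From an admissible conjecture one can compute a number $N_0$ such that the conjecture is true iff it has no counterexample over at most $N_0$ atoms.*

**Proof:** If there is a counterexample, then one of the basic descriptions is satisfiable. Its point condition has a solution by Lemma 2. By Lemmas 4 and 5, it has a solution with at most $|\Gamma|N^d$ points. By Lemma 2 again, there is a counterexample with at most that many atoms. Let $N_0$ be the maximum of $|\Gamma|N^d$ over the basic descriptions. □

Only the relative order of levels matters, so testing a conjecture on a given language is a finite computation. The number $N_0$ is enormous, since it involves Ramsey numbers. However, a decision procedure does not need it.

**Theorem 3** *Deciding whether an admissible conjecture is true is NEXPTIME-complete.*

**Proof:** For membership, it suffices to verify, for each basic description, that Spoiler wins the game from every initial state. Below, "exponential" means $2^{s^{O(1)}}$, where $s$ is the input size. By Lemma 2, $t$ is polynomial. The numbers of moves and states, and the size of each $B(S,k_0)$, are at most exponential.

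For a set $Z$ of states, let $Pre(Z)$ consist of the states at which every good set contains a move into $Z$. Since goodness is preserved by adding moves, $\sigma\in Pre(Z)$ iff the set of moves leading from $\sigma$ to states outside $Z$ is not good. Spoiler's winning states are given by the standard formula for parity games, with $O(t)$ nested fixed points over $Pre$ (Emerson & Jutla, 1991). Evaluating it by iteration takes $(M+1)^{O(t)}$ queries of the form "is $S$ good?". This number is exponential.

The algorithm guesses a list of at most that many proper sets $S$, each with a uniform refutation on $B(S,k_0)$. A refutation is given by sets and an ordering of terms, and can be checked in exponential time. The algorithm then solves, by the same iteration, the game in which Builder may play any proper set not contained in a set on the list. It accepts if Spoiler wins this game.

By Lemma 3, no listed set is good. So every good set remains available to Builder, and acceptance is correct. Conversely, take the list of proper sets that are queried and found not to be good when the true game is solved. With this list, every query receives its true answer. So the algorithm can accept whenever Spoiler wins.

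For hardness, we use the NEXPTIME-complete problem of deciding whether a graph on $\{0,1\}^n$, with edges given by a Boolean circuit, is 3-colorable (Papadimitriou & Yannakakis, 1986). Take set variables $X_1,\dots,X_n$, so that each atom names a vertex, and one more set variable for each gate. Let the quantifier-free formula $E(x,y,z)$ say that the gate memberships of $z$ form an accepting computation on the vertices named by $x$ and $y$. Consider the demand
$$\forall U_1U_2U_3\ \exists xyz\,\Big[x\notin U_1\cup U_2\cup U_3\ \vee\ \Big(E(x,y,z)\wedge\bigvee_{i}(x\in U_i\wedge y\in U_i)\Big)\Big].$$
A 3-coloring falsifies it under every assignment. If there is no 3-coloring, it holds in a language with atoms for all vertices and all accepting computations. So the conjecture that it describes is true iff the graph is 3-colorable. □

The proofs above draw on earlier ideas in logic. Without $\vec U$ and $\vec\mu$, the existence of a solution has the quantifier prefix studied by Ackermann (1928). Here we add several orders, and ask for finite models. Orders are not harmless, as three of them make two-variable logic undecidable (Kieroński, 2011). Lemma 3 is an instance of the method of canonical functions (Bodirsky, Pinsker, & Tsankov, 2013), which Klin, Kopczyński, Ochremiak, and Toruńczyk (2015) applied to infinite constraint problems. Deriving a bound from a finite-memory strategy follows Bojańczyk (2015). Exibard, Filiot, and Khalimov (2021) combine that idea with exponentially spaced values in games over the natural numbers. What Lemma 5 adds is that a whole grid of witnesses can be inserted at every step, and the process still closes up in a finite set.

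The closest decidability results that we know concern finite models of two-way and guarded fixed point logics (Bojańczyk, 2002; Bárány & Bojańczyk, 2012). These logics can express tightness and the answer sets of normal programs. Unless NP = coNP, they cannot express that a set is an answer set of a disjunctive program, even with existentially quantified relations, since this property is coNP-complete (Eiter & Gottlob, 1995).

For conjectures that speak only of sets, there is a much smaller bound. It comes from identifying atoms, as in Theorem 4 of Lin and Chen (2007). A *set formula* is built with Boolean connectives and the quantifiers $(\forall r\in P)$ and $(\exists r\in P)$ from the formulas
$$T=\emptyset,\quad Hd_r\cap T=\emptyset,\quad Ps_r\cap T=\emptyset,\quad Ng_r\cap T=\emptyset,$$
where $T$ is a Boolean combination of set variables.

**Theorem 4** *A sentence $\forall\vec P\,\forall X_1\cdots X_s\,\exists\vec U\,\varphi$, where $\varphi$ is a set formula, holds in all languages iff it holds in those with at most $2^s$ atoms.*

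**Proof:** Let $\vec P,\vec X$ be a counterexample in $L$. Let $f$ send each atom to the vector of its memberships in $\vec X$. Replace every atom by its image, obtaining $\vec P',\vec X'$ in the language $f(L)$. Given sets $\vec U'$ in $f(L)$, let $\vec U$ be their preimages. The value of each $T$ in $L$ is the preimage of its value $T'$ in $f(L)$. So for every $A\subseteq L$, we have $A\cap T=\emptyset$ iff $f(A)\cap T'=\emptyset$. As $f$ maps each $P_i$ onto $P_i'$, induction shows that $\varphi$ has the same value in both languages. Hence $\vec P',\vec X'$ is a counterexample. □

For instance, a counterexample to the statement about loops in Section 3 consists of a program and sets $V\subseteq U\subseteq Y$. Here $U$ is a minimal nonempty unfounded set, and $V$ is a nonempty proper subset with no edge to $U\setminus V$. Only four membership vectors can occur, so the statement can be verified over four atoms.

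## 5. Computer-Aided Theorem Discovery

A decision procedure allows us to try hypotheses one after another. It does not tell us when to stop, since a longer hypothesis might give a better theorem. We now show that the search can be completed for hypotheses of the form $\exists\vec x\forall\vec y$ imposed on each rule, provided the length of $\vec x$ is fixed.

Let $D$ be a description of the ways in which a desired conclusion can fail, and let $P$ be one of its free program variables. Fix a *vocabulary*, that is, finitely many set and level variables, which may occur free in $D$.

**Definition 7** *A* $k$-hypothesis *is a formula*
$$\theta(r)=(\exists x_1,\dots,x_k\in At_r)(\forall y_1,\dots,y_j\in At_r)\,\varphi,$$
*where $j\ge1$ is arbitrary, and $\varphi$ is quantifier-free and uses only $r,\vec x,\vec y$ and the vocabulary. It is* sufficient *if $D\wedge(\forall r\in P)\,\theta(r)$ is unsatisfiable.*

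Since $j$ is unbounded, there are infinitely many inequivalent $k$-hypotheses even for $k=0$.

**Theorem 5 (Discovery)** *From $D$, $P$, the vocabulary and $k$, one can compute a finite list of sufficient $k$-hypotheses such that a $k$-hypothesis is sufficient iff it implies one on the list.*

**Proof:** The bound in Lemma 1 does not count variables bound inside tests. So we can compute one number $w\ge1$ that serves for all basic descriptions arising from $D\wedge(\forall r\in P)\,\theta$, for all $k$-hypotheses $\theta$. Up to propositional equivalence of $\varphi$, there are finitely many $k$-hypotheses with $j=w$. We list those that are sufficient, using Theorem 3. Any hypothesis that implies one of them is sufficient.

Conversely, let $\theta$ be a sufficient $k$-hypothesis, and define
$$\theta^+(r)=(\exists x_1,\dots,x_k\in At_r)(\forall y_1,\dots,y_w\in At_r)\ \theta\big(r|\{\vec x,\vec y\}\big).$$
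The quantifiers in the inner $\theta$ range over $\vec x,\vec y$, and can be expanded into disjunctions and conjunctions. So $\theta^+$ is a $k$-hypothesis with $j=w$. By $(*)$, $\theta$ implies $\theta^+$.

On rules of length at most $w$, the reverse implication holds too. If $At_r$ is nonempty, let $\vec y$ enumerate it. If $At_r$ is empty, both formulas are true when $k=0$ and false otherwise.

Suppose $\theta^+$ were not sufficient. By Lemma 1, $D$ would have a satisfying assignment in which every rule of $P$ satisfies $\theta^+$ and has length at most $w$. These rules would satisfy $\theta$, a contradiction. Hence $\theta^+$ is equivalent to a member of the list. □

As an example, take $k=0$ and a vocabulary of one level mapping. If $D$ says that a normal program $P$ has a supported model that is not an answer set, then the list contains a hypothesis at least as general as tightness. If $D$ says that $P$ and $sh(P)$ are not equivalent, it contains one at least as general as head-cycle-freeness. Neither notion is supplied to the algorithm. In both cases we also learn that no universal condition in this vocabulary improves on the list.

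## 6. Limits of the Method

Proposition 1 leaves out two natural kinds of statement. Strong equivalence is allowed as a hypothesis only for short programs, and the existence of an answer set is not among the allowed conclusions. Neither can be added.

**Theorem 6** *Given a description $H$, each of the following problems is undecidable:*

*(a) whether $H\wedge(P\simeq_{se}P\cup Q)$ is satisfiable, where $Q$ need not be short;*

*(b) whether $H$ implies that $R$ has an answer set, even when $R$ is short with $\ell=3$.*

**Proof:** It is undecidable whether two context-free grammars in Chomsky normal form generate a common nonempty word (Bar-Hillel, Perles, & Shamir, 1961). Take two such grammars with disjoint nonterminals.

We use level mappings $\lambda,\mu$, an atom $g$, and a set variable $X_A$ for each terminal or nonterminal $A$. We call an atom $x\in X_A$ an *arc* from $\lambda(x)$ to $\mu(x)$ with label $A$. Let $H_0$ say that the sets $X_A$ are disjoint, that $\lambda(x)<\mu(x)$ for each arc $x$, that $g$ is not an arc, and that each rule of $P$ has one of the following forms:

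- $x\leftarrow y$, where $x,y$ are arcs with the same ends whose labels form a production $A\to\alpha$;
- $x\leftarrow y,z$, where the arcs $y,z$ form a path with the same ends as the arc $x$, and the labels form a production $A\to A'A''$;
- $g\leftarrow y,z$, where $y,z$ are arcs with the same ends, labeled by the two start symbols.

The condition on $P$ is a filter, so $H_0$ is a description.

Call two arcs *twins* if they have the same ends and label. A set $W$ of terminal arcs is *deterministic* if any two of its members with the same start are twins. Say that $W$ *yields* $g$ if $g$ is in the least model of $P$ with the facts $W$ added. We need two observations.

(i) If $H_0$ holds and a deterministic $W$ yields $g$, then the grammars have a common word. By induction, each derived arc with a nonterminal label $A$ spans a path in $W$ whose word is derivable from $A$. So $g$ comes from two paths with the same ends. Since $W$ is deterministic and levels increase strictly along arcs, these paths spell the same word.

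(ii) If there is a common word, then $H_0$ has a satisfying assignment in which some set $W$ of terminal arcs with distinct starts yields $g$. For a word of length $n$, take one arc for each label and each pair $0\le i<j\le n$. Let $P$ contain all permitted rules, and let $W$ spell the word.

For (a), let $H$ say that $H_0$ holds, that $Q$ is nonempty, and that each rule of $Q$ has the form $g\leftarrow W$ with $W$ deterministic. The last condition is a filter. The SE-models of a program without negation are the pairs $X\subseteq Y$ of its models. So by Theorem 1, $P\simeq_{se}P\cup Q$ iff the body of every rule of $Q$ yields $g$. By (i) and (ii), the formula in (a) is satisfiable iff there is a common word.

For (b), let $H$ say that $H_0$ holds, that $W_1,W_2,W_3$ are disjoint sets of terminal arcs, and that $e_1,e_2$ are distinct atoms that are not arcs. Add the demand
$$\forall U\,[\,g\in U\vee\exists x(x\in W_1\wedge x\notin U)\vee(\exists r\in P)\,\neg sat(r,U,U)\,],$$
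which says that $W_1$ yields $g$. Add a filter that allows only the following rules in $R$, where $x_i\in W_i$:

- $x_1;x_2;x_3\leftarrow$, where the three arcs are twins;
- $e_i\leftarrow x_i$, for $i=1,2$;
- $\leftarrow not\ e_i$, for $i=1,2$;
- $\leftarrow x_1,x_2$, where $\lambda(x_1)\ne\lambda(x_2)$.

Finally, demand that each atom of $W_1$ occurs in a disjunctive rule of $R$, and that $R$ contains $e_i\leftarrow x$ for each $x\in W_i$ and $i=1,2$.

Suppose there is a common word. Take $W_1$ as in (ii), let $W_2,W_3$ consist of new twins of its arcs, one for each arc, and let $R$ contain all permitted rules. An answer set of $R$ would contain $e_1$ and $e_2$. Being supported, it would contain some $x_1\in W_1$ and $x_2\in W_2$, and only one atom from each disjunctive head. Then $x_1$ and $x_2$ would have different starts, violating a constraint. So $H$ holds and $R$ has no answer set.

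Suppose there is no common word, and $H$ holds. By (i), there are $x,y\in W_1$ with the same start that are not twins. Let $Y$ consist of $e_1$, $e_2$, the twins of $x$ in $W_1$, the twins of $y$ in $W_2$, and the arcs of $W_3$ that are twins of neither. Then $Y$ is a model of the negation-free rules of $R$. Let $Y_0\subseteq Y$ be a minimal model of those rules.

A disjunctive rule containing $x$ has only its $W_1$-atom in $Y$, so that atom and $e_1$ lie in $Y_0$. A disjunctive rule containing $y$ has only its $W_2$-atom in $Y$, so $e_2\in Y_0$ as well. The reduct of $R$ by $Y_0$ therefore consists of the negation-free rules, and $Y_0$ is an answer set. □

It follows that neither extension has a computable bound on the size of counterexamples. This bears on the question of Lin and Chen (2007) about automating the "only if" parts of their theorems, in which strong equivalence is the hypothesis. For any number of rules of bounded length and any two-sided condition, Theorem 2 handles both directions. When neither the number nor the length of the rules is bounded, and level mappings may be used, no such general theorem exists.

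## 7. Concluding Remarks and Future Work

We have shown that verification on languages of bounded size extends from a fixed number of rules to all admissible conjectures about finite propositional programs. For $\exists^k\forall^*$ conditions on individual rules over a fixed vocabulary, the formulation of the best conjectures can be automated as well.

We have not implemented these procedures, and Theorem 3 shows that they must be expensive in the worst case. Finding a uniform refutation is a propositional satisfiability problem, so a natural next step is to combine a SAT solver with a parity game solver. It would also be useful to find small bounds, like that of Theorem 4, for conjectures with a single level mapping, and to identify decidable classes of conjectures that assert the existence of answer sets.
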